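\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Error-Compensated Compression Can Overfit in Decentralized Training, and Random Rotation Prevents It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic communication and error-compensated compression are two standard ways to save communication in decentralized training. Convergence theory treats them alike, since both affect only higher-order terms of the training error. We prove that they differ on unseen data, already for smooth convex losses and identically distributed samples. Periodic communication with local momentum generalizes at the centralized rate. Deterministic compression need not. With $n$ samples per worker, period $p$ and a worst-case $\delta$-contraction, compressed decentralized SGD has training error $\tilde O(1/\sqrt n)$ but excess population risk $\tilde\Theta(p/(\delta\sqrt n))$ after logarithmically many epochs. Ordinary Top-$k$ sparsification can also overfit: for every connected graph, sparsity ratio and fixed step size, its full-batch excess risk can stay above a constant independent of $n$ at all times. Finally, we show that a fresh random rotation repairs every contractive compressor and restores the rate $O(1/\sqrt{nK})$ with $K$ workers.
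\end{abstract}

\section{Introduction}
In decentralized training, $K$ workers on a graph fit one model to data that stay on the workers. Worker $k$ holds a set $S_k$ of $n$ independent samples from a distribution $\mathcal D$. The workers optimize the training loss $f_S$ in order to make the population loss $f$ small:
\begin{equation}
f_S(x)=\frac1K\sum_{k=1}^K f_{S_k}(x),\qquad f_{S_k}(x)=\frac1n\sum_{\xi\in S_k}F(x;\xi),\qquad f(x)=\E_{\xi\sim\mathcal D}F(x;\xi).
\end{equation}

To save communication, the workers can exchange messages only every $p$ steps, or compress each message and carry the error forward. Gao and Huang \cite{gao} combined both ideas with momentum. Their method PD-SGDM communicates periodically, and CPD-SGDM also applies a compressor with contraction parameter $\delta$. In their convergence bounds, $p$ and $\delta$ enter only a higher-order term, through the ratio $p/\delta$. Their experiments suggest that neither device harms test accuracy.

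Once samples are reused, however, a convergence theorem controls only $f_S$. Do the two devices also preserve the guarantee on $f$? The usual proof that SGD generalizes shows that runs on neighboring datasets stay close \cite{hardt}. It needs nonexpansive updates. A momentum step is not nonexpansive in the Euclidean norm, and practical compressors are discontinuous.

We answer the question for smooth convex losses, the standard setting for dimension-free generalization bounds. The difficulty with momentum can be overcome. The discontinuity causes real overfitting: a compressor can amplify a very small trace of the training set into a large disagreement between workers. The loss then converts this disagreement into a permanent displacement that no training sample penalizes. Our contributions are the following.
\begin{itemize}
\item We prove that PD-SGDM generalizes at the centralized rate, and that so does CPD-SGDM with \emph{any} contractive compressor applied in a fresh random basis (Theorem~\ref{thm:gen}). The key is a coupling under which the discontinuous compression error becomes a contraction between two runs.
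\item We prove that without the rotation, $p/\delta$ multiplies the \emph{leading} term of the worst-case population risk. At the usual step size, our upper and lower bounds agree up to a logarithm when there is no momentum or $p\ge1/\delta$ (Theorem~\ref{thm:rate} and Corollary~\ref{cor:sep}).
\item We prove that overfitting occurs with ordinary Top-$k$ sparsification, on every connected graph and at every sparsity ratio (Theorem~\ref{thm:top}).
\end{itemize}

\section{Related Works}
\textbf{Decentralized Training}. Linear speedup for decentralized SGD was shown in \cite{lian}, and with communicated momentum in \cite{yu}. We use the virtual iterate from the momentum analyses in \cite{yu,gao}. Richards and Rebeschini \cite{richards} and Le Bars et al.\ \cite{lebars} proved stability bounds for convex decentralized SGD that match the centralized ones, and \cite{liang} treats directed graphs. These are the closest positive results. They concern exact messages and updates without momentum.

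\textbf{Periodic Communication}. The convergence of local steps is well understood, both with a server \cite{stichlocal} and on graphs \cite{unified}. Their effect on generalization in a feature-learning model is studied in \cite{feature}. Our bounds hold for all smooth convex Lipschitz losses, with momentum buffers that are never exchanged.

\textbf{Overfitting in Convex Learning}. Shalev-Shwartz et al.\ \cite{sss} showed that empirical minimizers can overfit, using a coordinate that no sample penalizes. Amir, Koren and Livni \cite{amir} steered gradient descent into such coordinates. Later constructions record the sample in the iterate \cite{schliserman} and cover multi-pass SGD \cite{vansover}. We borrow both the unpenalized coordinate and the idea of recording the sample. These algorithmic lower bounds rely on nonsmooth losses. Our losses are smooth, and the uncompressed algorithm provably learns them. Acceleration is another source of instability on smooth losses \cite{attia}, but our lower bounds hold without momentum as well.

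\textbf{Compressed Communication}. Error compensation moves the cost of compression into higher-order terms of the optimization error \cite{stichmem,stichkar}. CHOCO-SGD \cite{choco} does this on graphs, and CPD-SGDM uses its protocol. Potentials that include the compression residual, as ours does, appear in \cite{choco,ef21p}. Worst-case compressors were used for optimization lower bounds in \cite{huang}. Random rotation is a known way to reduce quantization error \cite{suresh,drive}. To our knowledge, neither the overfitting shown here nor the stabilizing effect of rotation was known. We use the same class of compressors as \cite{gao}.

\begin{definition}\label{def}
Let $0<\delta\le1$. A measurable map $Q:\R^d\to\R^d$ is a $\delta$-contraction if $\|x-Q(x)\|^2\le(1-\delta)\|x\|^2$ for all $x$.
\end{definition}
An example is the Top-$k$ sparsifier that keeps the $\lceil\delta d\rceil$ entries of largest magnitude. We denote it by $\mathrm{Top}_\delta$.

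\section{Preliminaries}
\subsection{Notations}
Worker $k$ has a model $x_t^{(k)}\in\R^d$, where $d\ge2$, a momentum $m_t^{(k)}$, and a public copy $\hat x_t^{(k)}$ known to its neighbors. We write $\bar x_t=\frac1K\sum_kx_t^{(k)}$ and output $\tilde x_T=\frac1T\sum_{t<T}\bar x_t$. For step size $\eta$ and momentum coefficient $\mu\in[0,1)$, put
\[
\alpha=\frac{\eta}{1-\mu},\qquad \tau=\frac{\mu}{1-\mu}.
\]
The positive constants $c,C$ depend only on $\mu$ and may change from line to line.

\subsection{Decentralized Training}
\begin{assumption}\label{a:graph}
The mixing matrix $W=[w_{kj}]$ is symmetric, nonnegative and doubly stochastic, with $W\succeq-\frac12I$ and spectral gap $\rho=1-\|W-\frac1K\one\one^\top\|_2>0$.
\end{assumption}
This includes the ring with weights $1/3$. We consider two ways of forming the local gradient $g_t^{(k)}$. In \emph{stochastic mode}, it is $\nabla F(x_t^{(k)};\xi)$ for an independent uniform draw $\xi$ from $S_k$, and we set $\sigma^2=1$. In \emph{full-batch mode}, it is $\nabla f_{S_k}(x_t^{(k)})$, and we set $\sigma^2=1/n$.

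\subsection{Assumption}
\begin{assumption}\label{a:loss}
Every loss $F(\cdot;\xi)$ is convex, $1$-Lipschitz and $1$-smooth.
\end{assumption}
\begin{assumption}\label{a:min}
The function $f$ attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le3$.
\end{assumption}
\begin{assumption}\label{a:step}
The horizon $T$ is a multiple of $p$, the consensus step size is $\gamma=\delta/30$, and
\[
\frac1T\le\alpha\le\frac{\delta}{100(p+\tau^2)}.
\]
For PD-SGDM, we set $\delta=1$ here and in all bounds.
\end{assumption}
We use the following standard link between stability and generalization.
\begin{lemma}[\cite{bousquet,hardt}]\label{lem:stab}
Let the losses be $1$-Lipschitz. Suppose that for any two datasets differing in one sample, the outputs $x,x'$ of an algorithm can be coupled so that $\E\|x-x'\|\le\epsilon$. Then $|\E[f(x)-f_S(x)]|\le\epsilon$.
\end{lemma}

\section{Methodology}
\subsection{Periodic and Compressed Decentralized Momentum SGD}
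Algorithm~\ref{alg} recalls the two methods of \cite{gao}.

\begin{algorithm}[h]
\caption{PD-SGDM and CPD-SGDM \cite{gao}, at worker $k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0^{(k)}=\hat x_0^{(k)}=m_{-1}^{(k)}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $m_t^{(k)}=\mu m_{t-1}^{(k)}+g_t^{(k)}$ and $x_{t+1/2}^{(k)}=x_t^{(k)}-\eta m_t^{(k)}$
\IF{$p$ does not divide $t+1$}
\STATE $x_{t+1}^{(k)}=x_{t+1/2}^{(k)}$ and $\hat x_{t+1}^{(k)}=\hat x_t^{(k)}$
\ELSIF{the method is PD-SGDM}
\STATE $x_{t+1}^{(k)}=\sum_jw_{kj}x_{t+1/2}^{(j)}$
\ELSE
\STATE $x_{t+1}^{(k)}=x_{t+1/2}^{(k)}+\gamma\sum_jw_{kj}(\hat x_t^{(j)}-\hat x_t^{(k)})$
\STATE $\hat x_{t+1}^{(k)}=\hat x_t^{(k)}+Q(x_{t+1}^{(k)}-\hat x_t^{(k)})$, sending the increment to the neighbors
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first bound the training error, which will let us distinguish overfitting from a failure to optimize. Define
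\begin{equation}
\cE=1+\frac{\alpha^2T^2}{n}+\alpha^2T\sigma^2\Big(1+\frac{\mu}{p\delta}\Big).
\end{equation}

\begin{theorem}\label{thm:train}
Under Assumptions~\ref{a:graph}--\ref{a:step}, PD-SGDM and CPD-SGDM satisfy
\begin{equation}
\E f_S(\tilde x_T)-f^*\le C\Big(\frac1{\alpha T}+\frac{\alpha\sigma^2}{K}+\frac{p\,\cE}{\delta\rho T}\Big).
\end{equation}
The compressor may be any $\delta$-contraction, or any random map that satisfies Definition~\ref{def} in conditional expectation. If $x^*$ minimizes every loss, the bound holds with $\sigma=0$ and $\cE=1$.
\end{theorem}
Supplement~\ref{s:train} gives the proof.

\subsection{Randomly Rotated Compression}
Given a compressor $Q$ and an orthogonal matrix $R$, define
\begin{equation}
Q^R(x)=\|x\|\,R^\top Q\big(Rx/\|x\|\big),\qquad Q^R(0)=0.
\end{equation}
\emph{Rotated CPD-SGDM} is Algorithm~\ref{alg} with $Q$ replaced by $Q^R$, using an independent Haar-distributed $R$ for each message. The receivers generate $R$ from shared randomness, so a message is one output of $Q$ and one scalar. We only require
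\begin{equation}\label{eq:sphere}
\E\|u-Q(u)\|^2\le1-\delta\qquad\text{for $u$ uniform on the unit sphere}.
\end{equation}
Every $\delta$-contraction satisfies this. The scaled sign operator $Q(u)=\|u\|_1\operatorname{sign}(u)/d$ satisfies it with $\delta=2/\pi$ in every dimension, because $\|u-Q(u)\|^2\le1-\|u\|_1^2/d$ and $\E\|u\|_1^2\ge2d/\pi$.

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{a:graph}--\ref{a:step}, PD-SGDM and rotated CPD-SGDM satisfy
\begin{equation}
\big|\E[f(\tilde x_T)-f_S(\tilde x_T)]\big|\le\frac{C\alpha T}{nK}\min\Big\{\sqrt K,\ 1+\sqrt{\frac{\alpha pK}{\delta\rho}}\Big\}.
\end{equation}
\end{theorem}
Supplement~\ref{s:gen} proves this theorem and the next corollary.

\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:gen}, let $T\ge n$ and $\alpha=\sqrt{nK}/T$. If
\begin{equation}\label{eq:speed}
\frac p\delta+\frac{\mu}{\delta^2}\le\frac{\rho T}{K^{3/2}\sqrt n},
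\end{equation}
then both methods have $\E f(\tilde x_T)-f^*\le C/\sqrt{nK}$.
\end{corollary}
\begin{remark}
This is the rate of centralized SGD on all $nK$ samples, and it holds for any number of epochs. Condition (\ref{eq:speed}) is the one we use to obtain linear speedup of the training error. Generalization requires nothing further.
\end{remark}

\subsection{Overfitting under Deterministic Compression}
Without the rotation, the last term of Theorem~\ref{thm:train} can accumulate over time in the population risk.

\begin{theorem}\label{thm:rate}
(a) Under Assumptions~\ref{a:graph}--\ref{a:step}, CPD-SGDM with any $\delta$-contraction satisfies
\begin{equation}
\E f(\tilde x_T)-f^*\le C\Big(\frac1{\alpha T}+\frac{\alpha\sigma^2}K+\frac{\alpha T}{nK}+\frac{\alpha p\,\cE}{\delta\rho}\Big).
\end{equation}
(b) Let $K=2$, $W=\frac12\one\one^\top$, $\delta\le\frac12$, $n\ge2$ and $T\ge4n\log(4n)$, and let Assumption~\ref{a:step} hold. There are a problem satisfying Assumptions~\ref{a:loss}--\ref{a:min} and a deterministic $\delta$-contraction for which CPD-SGDM in stochastic mode satisfies
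\begin{equation}
\E f(\tilde x_T)-f^*\ge c\min\Big\{1,\ \frac1{\alpha T}+\frac{\alpha^3Tp}{\delta}\Big\}.
\end{equation}
\end{theorem}
Supplement~\ref{s:rate} gives the proof. Substituting the usual step size into Theorems~\ref{thm:train}--\ref{thm:rate} gives the following separation, in which $\cE=O(\log n)$.

\begin{corollary}\label{cor:sep}
In the setting of Theorem~\ref{thm:rate}(b), let $T\le8n\log(4n)$ and $\alpha=1/\sqrt T$, and suppose that $\mu=0$ or $p\ge1/\delta$. For every problem and $\delta$-contraction, the training error of CPD-SGDM is $O(\sqrt{\log n/n})$. So are the excess population risks of PD-SGDM and rotated CPD-SGDM. For CPD-SGDM itself,
\begin{equation}
\frac{c\,p}{\delta\sqrt T}\le\sup_{\text{problem},\,Q}\big(\E f(\tilde x_T)-f^*\big)\le\frac{C\,p\log n}{\delta\sqrt T}.
\end{equation}
\end{corollary}
\begin{remark}
Assumption~\ref{a:step} allows $p/\delta$ of order $\sqrt T$. The training error then tends to zero while the excess risk stays constant. Retuning the step size does not recover the rate $1/\sqrt T$, since $1/(\alpha T)+\alpha^3Tp/\delta\ge(p/\delta)^{1/4}/\sqrt T$ for all $\alpha$.
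\end{remark}

The compressor in Theorem~\ref{thm:rate}(b) is built for the lower bound. The next theorem concerns a compressor in everyday use, and it does not need Assumption~\ref{a:step}.

\begin{theorem}\label{thm:top}
Fix $K\ge2$, a matrix $W$ satisfying Assumption~\ref{a:graph}, $p\ge1$, $\eta>0$, $\mu\in[0,1)$ and $\gamma,\delta\in(0,1)$. There is $c_0>0$ with the following property. For every $n\ge2$ there is a problem satisfying Assumptions~\ref{a:loss}--\ref{a:min}, in which $x^*$ minimizes every loss, such that with probability at least $1/20$ full-batch CPD-SGDM with $Q=\mathrm{Top}_\delta$ satisfies
\begin{equation}
f(\bar x_T)-f^*\ge c_0\quad\text{and}\quad f(\tilde x_T)-f^*\ge c_0\qquad\text{for all }T\ge1.
\end{equation}
This holds for any rule for breaking ties.
\end{theorem}
Supplement~\ref{s:top} gives the proof.

\begin{remark}
Fix $\gamma$ and $\alpha$ as in Assumption~\ref{a:step}. On this problem, Top-$k$ drives the training error to zero at rate $O(1/T)$, yet no stopping rule and no sample size removes the excess risk. With the same parameters and $T$ of order $\sqrt n$, both PD-SGDM and rotated Top-$k$ have excess risk $O(1/\sqrt n)$.
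\end{remark}

\section{Conclusions}
For smooth convex losses, the contraction property guarantees good training but does not guarantee good generalization. Periodic communication preserves both, and so does any contractive compressor applied in a fresh random basis.

Our results are theoretical, and they have several limits. The hard instances have dimension exponential in the sample size. Theorem~\ref{thm:top} uses full batches, and $c_0$ can be small. Corollary~\ref{cor:sep} leaves a gap when $\mu>0$ and $p<1/\delta$. Finally, the coupling uses exact Haar rotations, so it does not cover faster structured rotations.

\begin{thebibliography}{99}
\bibitem{amir} I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
\bibitem{attia} A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
\bibitem{bousquet} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
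\bibitem{gao} H. Gao, H. Huang. Periodic stochastic gradient descent with momentum for decentralized training. arXiv:2008.10435, 2020.
\bibitem{ef21p} K. Gruntkowska, A. Tyurin, P. Richt\'arik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. ICML, 2023.
\bibitem{hardt} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
\bibitem{feature} How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{unified} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
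\bibitem{choco} A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.
\bibitem{lebars} B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML, 2024.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem{liang} Y. Liang, Y. Sun, X. Cao, L. Shen. Stability and generalization of push-sum based decentralized optimization over directed graphs. arXiv:2602.20567, 2026.
\bibitem{richards} D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR, 2020.
\bibitem{schliserman} M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.
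\bibitem{sss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem{stichlocal} S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
\bibitem{stichmem} S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
\bibitem{stichkar} S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.
\bibitem{suresh} A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
\bibitem{vansover} S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.
\bibitem{drive} S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.
\bibitem{yu} H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.
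\end{thebibliography}

\section{Supplement}
\subsection{Proof of Theorem~\ref{thm:train}}\label{s:train}
Matrices have one column per worker, and $\|\cdot\|$ is the Frobenius norm. Write $X^\perp=X(I-\frac1K\one\one^\top)$, $\cL=I-W$ and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Sums over $t$ run from $0$ to $T-1$.

Each upper bound studies a difference $X_t$, either between a run and $x^*\one^\top$ or between two runs. It satisfies
\begin{equation}\label{eq:sys}
X_{t+1}=X_t-\eta M_t+U_t,\qquad M_t=\mu M_{t-1}+H_t+B_t,\qquad\langle H_t,X_t\rangle\ge\|H_t\|^2,
\end{equation}
with $M_{-1}=0$ and $U_t\one=0$. Here $U_t$ is the effect of communication. Each column of $H_t$ is a difference of two gradients of one convex $1$-smooth function, so the inequality is co-coercivity. The remainder is $B_t$.

Call the system \emph{admissible} if $U_t=0$ when $p\nmid t+1$, and one of the following holds at all the other steps.
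\begin{itemize}
\item[(P)] $U_t=-(X_t-\eta M_t)\cL$, and $\delta=1$.
\item[(C)] $U_t=-\gamma\hat X_t\cL$, and conditionally on everything before the compression,
\[
\E\|X_{t+1}-\hat X_{t+1}\|^2\le(1-\delta)\|X_{t+1}-\hat X_t\|^2.
\]
Here $\hat X_0=X_0$, and $\hat X$ changes only at these steps.
\end{itemize}

Split $M=M^H+M^B$ into the parts generated by $H$ and $B$, and put $V_t=\alpha\mu M^H_{t-1}$. Then $-\eta M_t^H=-\alpha H_t+V_{t+1}-V_t$. Young's convolution inequality gives
\begin{equation}\label{eq:V}
\sum_{s\le t}\|V_s\|^2\le\alpha^2\tau^2\sum_{s<t}\|H_s\|^2.
\end{equation}
We treat $B$ in one of two ways:
\[
\text{(i)}\quad J_t=\alpha\mu M_{t-1}^B,\ \ A_t=-\alpha B_t;\qquad\quad\text{(ii)}\quad J_t=0,\ \ A_t=-\eta M_t^B.
\]
In either case, with $O_t=V_t+J_t$ and $Z_t=X_t-O_t$,
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t^++U_t,\qquad Z_t^+=Z_t-\alpha H_t+A_t.
\end{equation}

\begin{lemma}\label{lem:energy}
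Let the system be admissible, and let Assumptions~\ref{a:graph} and \ref{a:step} hold. Write $A_t=A_t'+A_t''$, where $A_t''$ has mean zero given the history before step $t$. Put
\[
\cB=\|X_0\|^2+\Big(\sum_t\|A_t'\|_{L^2}\Big)^2+\sum_t\|A_t''\|_{L^2}^2+T\Big(1+\frac1{p\delta}\Big)\max_{t\le T}\|J_t\|_{L^2}^2.
\]
Then
\[
\max_{t\le T}\E\|X_t\|^2+\alpha\sum_t\E\|H_t\|^2+\frac{\delta\rho}{p}\sum_t\E\|X_t^\perp\|^2\le C\cB.
\]
\end{lemma}
\begin{proof}
In case (C), let $\epsilon=\delta/(4p)$, $\omega_t=(1+\epsilon)^{-(t\bmod p)}$ and $Y_t=Z_t-\hat X_t$. In case (P), let $\omega_t=0$ and omit all terms containing $Y$. Define
\[
\Phi_t=\|Z_t\|^2+\omega_t\|Y_t\|^2,\qquad\Phi_t^+=\|Z_t^+\|^2+\frac{\omega_t}{1+\epsilon}\|Y_t-\alpha H_t+A_t\|^2.
\]
If step $t$ has no communication, then $\Phi_{t+1}=\Phi_t^+$.

\emph{Local step.} By (\ref{eq:sys}), $-2\langle H_t,Z_t\rangle\le-\|H_t\|^2+\|O_t\|^2$. Also $\|a+b\|^2/(1+\epsilon)\le\|a\|^2+\|b\|^2/\epsilon$, which we apply with $a=Y_t+A_t$ and $b=-\alpha H_t$. Hence
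\begin{equation}\label{eq:local}
\Phi_t^+\le\Phi_t-\Big(\alpha-\frac{6\alpha^2p}{\delta}\Big)\|H_t\|^2+\alpha\|O_t\|^2+2\langle Z_t+\omega_tY_t,A_t\rangle+3\|A_t\|^2.
\end{equation}

\emph{Communication step.} Abbreviate $Z=Z_t^+$, $U=U_t$ and $O=O_{t+1}$. We claim that, in conditional expectation,
\begin{equation}\label{eq:comm}
\Phi_{t+1}\le\Phi_t^+-\frac{\delta\rho}{60}\|Z^\perp\|^2+\frac{24}{\delta}\|O\|^2.
\end{equation}

In case (P), let $X=Z+O$ and $N=\|X\|^2-\|XW\|^2$. Assumption~\ref{a:graph} gives $N\ge\|U\|^2/3$ and $N\ge\rho\|X^\perp\|^2$. Thus
\[
\|Z+U\|^2-\|Z\|^2=-N-2\langle O,U\rangle\le-\frac N2+6\|O\|^2\le-\frac\rho4\|Z^\perp\|^2+7\|O\|^2.
\]

In case (C), let $Y=Z-\hat X_t$ and $N=\gamma\langle\hat X_t,\hat X_t\cL\rangle$. Then $\|U\|^2\le2\gamma N$ and
\[
\|Z+U\|^2-\|Z\|^2=-2N+2\langle Y,U\rangle+\|U\|^2\le-2N+\frac\delta8\|Y\|^2+\frac9\delta\|U\|^2.
\]
Since $X_{t+1}-\hat X_t=Y+U+O$, the conditional $L^2$ norm of $Y_{t+1}$ is at most $\sqrt{1-\delta}\,\|Y\|+\|U\|+2\|O\|$. Therefore
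\[
\E\|Y_{t+1}\|^2\le\Big(1-\frac\delta2\Big)\|Y\|^2+\frac6\delta\|U\|^2+\frac{24}\delta\|O\|^2.
\]
The weight of $\|Y\|^2$ in $\Phi_t^+$ is $(1+\epsilon)^{-p}\ge1-\delta/4$, and $15\|U\|^2/\delta\le N$. So the potential changes by at most $-N-\frac\delta8\|Y\|^2+\frac{24}\delta\|O\|^2$. This proves (\ref{eq:comm}), because
\[
N+\frac\delta8\|Y\|^2\ge\gamma\rho\big(\|\hat X_t^\perp\|^2+\|Y\|^2\big)\ge\frac{\gamma\rho}2\|Z^\perp\|^2.
\]

\emph{Summation.} Sum (\ref{eq:local}) and (\ref{eq:comm}), take expectations, and use $\|O_t\|^2\le2\|V_t\|^2+2\|J_t\|^2$ and (\ref{eq:V}). The coefficient left on $\sum\E\|H_s\|^2$ is at least $\alpha-\alpha^2(6p+50\tau^2)/\delta\ge\alpha/2$. The inner products with $A_t''$ have mean zero, and $\|Z_t+\omega_tY_t\|^2\le2\Phi_t$. With $\Phi^*=\max_{t\le T}\E\Phi_t$, we obtain for all $t\le T$
\[
\E\Phi_t+\frac\alpha2\sum_{s<t}\E\|H_s\|^2+\frac{\delta\rho}{60}\sum_{s<t,\ p\mid s+1}\E\|(Z_s^+)^\perp\|^2\le C\cB+C\sqrt{\Phi^*\cB}.
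\]
Maximizing over $t$ gives $\Phi^*\le C\cB$, so the left side is at most $C\cB$. Now (\ref{eq:V}) gives $\sum_{t\le T}\E\|O_t\|^2\le C\cB$. This bounds the first two terms in the lemma.

For the third, let $t'\ge t$ be the first index with $p\mid t'+1$. Then
\[
X_t=Z_{t'}^++O_t+\sum_{s=t}^{t'}(\alpha H_s-A_s).
\]
Use Cauchy--Schwarz for $H$, the triangle inequality for $A'$ and orthogonality for $A''$. Since $\alpha p\le1$,
\[
\sum_t\E\|X_t^\perp\|^2\le C\Big(\frac{p\cB}{\delta\rho}+\cB+\alpha^2p^2\sum_t\E\|H_t\|^2+p\cB\Big)\le\frac{Cp\cB}{\delta\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Subtract $x^*$ from all models and public copies. Let column $k$ of $B_t$ be the gradient at $x^*$ of the loss that worker $k$ uses in step $t$. The resulting system is admissible.

Use choice (i), with $A_t'$ having columns $-\alpha\nabla f_{S_k}(x^*)$. The history includes the dataset. Since $\nabla f(x^*)=0$,
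\[
\|A_t'\|_{L^2}^2\le\alpha^2K/n,\qquad\|A_t''\|_{L^2}^2\le\alpha^2K\sigma^2,\qquad\|J_t\|_{L^2}^2\le\alpha^2\tau^2K\sigma^2.
\]
Thus $\cB\le CK\cE$, and Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:cons}
\frac\alpha K\sum_t\E\|H_t\|^2\le C\cE,\qquad\frac1K\sum_t\E\|X_t^\perp\|^2\le\frac{Cp\,\cE}{\delta\rho}.
\end{equation}

Let $\bar g_t$ and $\bar m_t$ be the mean gradient and momentum. The sequence $z_t=\bar x_t-\alpha\mu\bar m_{t-1}$ satisfies $z_{t+1}=z_t-\alpha\bar g_t$. Expanding $\|z_{t+1}-x^*\|^2$, summing, and bounding the momentum as in (\ref{eq:V}), we get
\[
2\alpha\sum_t\langle\bar g_t,\bar x_t-x^*\rangle\le9+\alpha^2(1+2\tau)\sum_t\|\bar g_t\|^2.
\]
The columns of $B_t$ are independent and centered, so $\E\|\bar g_t\|^2\le2\E\|H_t\|^2/K+2\sigma^2/K$. Convexity and smoothness give
\[
\langle\nabla f_{S_k}(x_t^{(k)}),\bar x_t-x^*\rangle\ge f_{S_k}(\bar x_t)-f_{S_k}(x^*)-\tfrac12\|x_t^{(k)}-\bar x_t\|^2.
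\]
Average over $k$ and $t$, and use (\ref{eq:cons}), Jensen's inequality and $\E f_S(x^*)=f^*$. This proves the bound. If $x^*$ minimizes every loss, then $B_t=0$ and $\cB\le9K$, which proves the last statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{s:gen}
Definition~\ref{def} bounds the error of one input. The rotation turns it into a bound on the difference between the errors of two inputs.

\begin{lemma}\label{lem:couple}
Suppose (\ref{eq:sphere}) holds. For all $x,x'\in\R^d$ there is a coupling of Haar matrices $R,R'$ such that
\[
\E\big\|\big(x-Q^R(x)\big)-\big(x'-Q^{R'}(x')\big)\big\|^2\le(1-\delta)\|x-x'\|^2.
\]
\end{lemma}
\begin{proof}
Write $x=ru$ and $x'=r'u'$ with $r,r'\ge0$ and unit vectors $u,u'$. Let $P$ rotate $u$ to $u'$ in a plane containing both, and fix the orthogonal complement. Then $\|I-P\|_2=\|u-u'\|$.

Take $R'=RP^\top$, which is Haar distributed and satisfies $R'u'=Ru$. With $e=u-R^\top Q(Ru)$, the two errors are $re$ and $r'Pe$. Moreover,
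\begin{align*}
\|re-r'Pe\|^2&=(r-r')^2\|e\|^2+rr'\|e-Pe\|^2\\
&\le\|e\|^2\big((r-r')^2+rr'\|u-u'\|^2\big)=\|e\|^2\|x-x'\|^2.
\end{align*}
Since $Ru$ is uniform on the sphere, $\E\|e\|^2\le1-\delta$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{a:step} hold. Consider any system (\ref{eq:sys}) with $X_0=0$, admissible or not, and use choice (ii). Then
\[
\max_{t\le T}\Big\|\frac{X_t\one}K\Big\|\le C\Big(\frac\alpha K\sum_t\|X_t^\perp\|^2\Big)^{1/2}+C\sum_t\Big\|\frac{A_t\one}K\Big\|.
\]
\end{lemma}
\begin{proof}
In this proof, lowercase letters denote means of columns. Co-coercivity gives
\[
2\langle h_t,x_t\rangle=\frac2K\langle H_t,X_t-X_t^\perp\rangle\ge\|h_t\|^2-\frac1K\|X_t^\perp\|^2.
\]
By (\ref{eq:Z}), $z_{t+1}=z_t-\alpha h_t+a_t$, where $z_t=x_t-v_t$. Inequality (\ref{eq:V}) also holds for the means, and $2\alpha(1+\tau)\le1/2$. Expanding the square and summing therefore gives
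\[
\|z_t\|^2+\frac\alpha2\sum_{s<t}\|h_s\|^2\le\frac\alpha K\sum_s\|X_s^\perp\|^2+2\max_s\|z_s\|\sum_s\|a_s\|+2\Big(\sum_s\|a_s\|\Big)^2.
\]
Solve for $\max_t\|z_t\|$, and use $\|v_t\|^2\le\alpha\sum_{s<t}\|h_s\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Run the method on two datasets that differ in one sample. Use the same sample indices in both runs, and condition on them. For rotated CPD-SGDM, couple each pair of rotations by Lemma~\ref{lem:couple}, independently across workers given the past. Each run then has its correct law. For both methods, the difference of the runs is an admissible system with $X_0=0$.

Define $H_t$ using the losses of the first run. Then $B_t$ has at most one nonzero column, always the same one, and $\|B_t\|\le2N_t$. Here $N_t$ is the weight of the replaced sample in step $t$: an indicator in stochastic mode, and $1/n$ in full-batch mode. Put $N=\sum_tN_t$.

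Use choice (ii) with $A_t''=0$. Then $\cB\le4\alpha^2N^2$ and $\sum_t\|A_t\one/K\|\le2\alpha N/K$. The first term of Lemma~\ref{lem:energy} bounds $\E\|X_t\one/K\|$ by $C\alpha N/\sqrt K$. Its third term, together with Lemma~\ref{lem:avg}, bounds the same quantity by
\[
C\alpha N\Big(\sqrt{\frac{\alpha p}{\delta\rho K}}+\frac1K\Big).
\]
Average over $t$ and over the indices, for which $\E N=T/n$, and apply Lemma~\ref{lem:stab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $\Lambda=p/\delta+\mu/\delta^2$. Condition (\ref{eq:speed}) says that $\alpha K\Lambda\le\rho$, so Theorem~\ref{thm:gen} gives a gap of at most $C/\sqrt{nK}$. Lemma~\ref{lem:couple} with $x'=0$ shows that Theorem~\ref{thm:train} applies to $Q^R$. Since $\alpha^2T^2/n=K$ and $\alpha^2T\le K$, we have $p\,\cE/\delta\le3K\Lambda$. Each term of Theorem~\ref{thm:train} is then at most $C/\sqrt{nK}$.
\end{proof}

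\subsection{Proof of Theorem~\ref{thm:rate}}\label{s:rate}
\begin{proof}[Proof of part (a)]
Let $x'$ be the output of PD-SGDM with period one and mixing matrix $\frac1K\one\one^\top$, run on the same samples. Its workers always agree, so Lemmas~\ref{lem:stab} and \ref{lem:avg} bound its generalization gap by $C\alpha T/(nK)$. Adding Theorem~\ref{thm:train} and using $1/T\le\alpha$,
\[
\E f(x')-f^*\le C\Big(\frac1{\alpha T}+\frac{\alpha\sigma^2}K+\frac{\alpha T}{nK}+\alpha\cE\Big).
\]
The difference between CPD-SGDM and this run satisfies (\ref{eq:sys}) with $B_t=0$. Lemma~\ref{lem:avg} and (\ref{eq:cons}) give $\E\|\tilde x_T-x'\|^2\le C\alpha p\,\cE/(\delta\rho)$. Finally, smoothness and $\|\nabla f(x')\|^2\le2(f(x')-f^*)$ imply
\[
f(\tilde x_T)-f^*\le2\big(f(x')-f^*\big)+\|\tilde x_T-x'\|^2.\qedhere
\]
\end{proof}

Both lower bounds use the following functions. For a scalar, vector or matrix $w$ with entrywise positive part $w_+$, let
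\[
\psi(w)=\begin{cases}\frac12\|w_+\|^2,&\|w_+\|\le1,\\ \|w_+\|-\frac12,&\text{otherwise}.\end{cases}
\]
Its gradient $w_+/\max\{1,\|w_+\|\}$ is the projection onto the nonnegative part of the unit ball. So $\psi$ is convex, $1$-smooth, $1$-Lipschitz and nondecreasing in each entry. For small $\lambda>0$, let
\[
\chi(s)=\lambda^{3/2}\psi(2+s/\sqrt\lambda).
\]
This function is convex and $\sqrt\lambda$-smooth. It vanishes for $s\le-2\sqrt\lambda$ and has slope $\lambda$ for $s\ge-\sqrt\lambda$.

Our losses will be $6$-smooth and $6$-Lipschitz. Running on $F/6$ with step size $\eta$ is the same as running on $F$ with step size $\eta/6$. From now on we write $\eta$ for $\eta/6$, leaving $\alpha$ unchanged. Let $\phi_t=\eta\sum_{i<t}\sum_{j=0}^i\mu^j$ be the distance traveled in $t$ steps under a constant unit gradient. Its increments are nondecreasing and lie in $[\eta,\alpha]$. \emph{Round} $r$ is the communication that produces $x_{rp}$ and $\hat x_{rp}$.

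\begin{proof}[Proof of part (b)]
The compressor will use the sampling noise to sustain an error of squared norm about $\eta^2p/\delta$, which it places in a sequence of unpenalized directions.

\emph{The problem.} Let $M=4^n$. The variable is $x=(y,a,b,w)$, where $y\in\R$, $a=(a_{-1},a_0,\dots,a_M)$, $b\in\R^{M\times T}$ and $w\in\R^{4n^2}$. A sample consists of the following independent parts:
\begin{itemize}
\item a \emph{flag} $\zeta_{-1}\sim\mathrm{Bernoulli}(1/n)$, and the constant $\zeta_0=1$;
\item uniform bits $\zeta_1,\dots,\zeta_M$;
\item a uniformly random signed coordinate vector $\varepsilon\in\R^{4n^2}$.
\end{itemize}
Writing $\zeta\odot b$ for $b$ with row $j$ multiplied by $\zeta_j$, set
\[
F(x;\xi)=\frac{\psi(2-y)}{\alpha T}+\chi(\langle\zeta,a\rangle)+\langle\varepsilon,w\rangle+\psi(-b)+\psi(\zeta\odot b).
\]
The point $x^*=(2,-2\sqrt\lambda\,\one,0,0)$ minimizes the expectation of each term, and $\|x^*\|\le3$ for small $\lambda$.

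Communication preserves the mean, so $\bar y_t\le1$ for $t\le T$. The first term alone gives excess risk at least $1/(2\alpha T)$, for any compressor. This proves the claim if $\eta T<100$. Assume from now on that $\eta T\ge100$.

Put $r_0=\lceil T/(4p)\rceil$. We condition on four independent events, each of probability at least $1/8$:
\begin{itemize}
\item some $j\ge1$ has $\zeta_j=0$ in all $2n$ samples, and we let $j^*$ be the least such index;
\item worker 1 has a flagged sample and worker 2 has none;
\item the $2n$ vectors $\varepsilon$ use distinct coordinates;
\item every sample is drawn during the first $r_0p$ steps.
\end{itemize}

\emph{The compressor.} Let $h\ge1$ be an integer with $\mu^h\le1/4$, and put
\[
c_1=\frac1{16(1+h)},\qquad D^2=\min\Big\{\frac{c_1\eta^2p}{8\delta},\frac1{\eta T}\Big\},\qquad D_r^2=D^2\min\{1,\delta(r-r_0)_+\}.
\]
Divide the rounds after $r_0$ into windows of $2\ell$ rounds, where $\ell=\lceil1/(\eta p)\rceil$. There are at most $\eta T$ windows. Assumption~\ref{a:step} gives $\gamma\ell\ge3$, so $D_r=D$ after the first window.

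For an input $x$ with $a_0=-\lambda\phi_{rp}$ for some $1\le r\le T/p$, define a proposed error $e(x)$ as follows.
\begin{itemize}
\item Its $y$ and $w$ parts are zero.
\item Its $a$ part equals that of $x$, except that when $r=r_0$ the entries $1,\dots,M$ are multiplied by $1-1/(2T)$.
\item Suppose $r$ lies in window $i$, $a_{-1}\ne0$, and $a_j=0$ for some $j\ge1$. Then its $b$ part has the single nonzero entry $D_r$ at position $(j,i)$, for the least such $j$. Otherwise its $b$ part is zero.
\end{itemize}
Set $Q(x)=x-e(x)$ if $e(x)$ is defined and $\|e(x)\|^2\le(1-\delta)\|x\|^2$. Otherwise set $Q(x)=x$. This is a deterministic $\delta$-contraction. We analyze the run in which every proposed error is used, and then check that all of them are accepted.

\emph{Recording the sample.} Up to time $T$ the block $a$ is $O(\lambda)$, so for small $\lambda$ the function $\chi$ stays in its linear range. The entries $a_0$ and $a_{-1}$ are never sent. The first identifies the round, and after round $r_0$ the second identifies worker 1.

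Fix $j\ge1$, and let $\hat a^{(k)}\le0$ be entry $j$ of worker $k$'s public copy after round $r_0$. It is negative exactly when $S_k$ contains a sample with $\zeta_j=1$. At every later round, entry $j$ of worker 1's input is at most $(T-1)\hat a^{(1)}+\gamma\hat a^{(2)}/2$, and it is zero if no sample has $\zeta_j=1$. So worker 1 always selects row $j^*$. The other rows of $b$ stay zero, and $\psi(\zeta\odot b)$ contributes no gradient.

\emph{One window.} Fix $i$, and let $\beta_t^{(k)}$ be entry $(j^*,i)$ of worker $k$'s model. Let $e_r$ be worker 1's error in this entry, which is $D_r$ in window $i$ and zero otherwise. Every gradient in this entry is nonpositive, so momentum steps only increase $\beta^{(k)}$. Their total up to time $t$ is $s_t=\beta_t^{(1)}+\beta_t^{(2)}$, which is nondecreasing.

Communication in round $r+1$ changes $\Delta=\beta^{(1)}-\beta^{(2)}$ by $-\gamma(\Delta_{rp}-e_r)$. Hence, for $rp\le t<(r+1)p$,
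\[
|\Delta_t-G_r|\le s_t,\qquad G_r=\gamma\sum_{r'<r}(1-\gamma)^{r-1-r'}e_{r'}\in[0,D].
\]
It follows that
\begin{equation}\label{eq:beta}
\beta_t^{(1)}\ge0,\qquad-G_r/2\le\beta_t^{(2)}\le s_t-G_r/2.
\end{equation}
So worker 1 never has a gradient in this entry, which improves the upper bound to $\Delta_t\le G_r$. Also $\|(-b)_+\|^2\le\eta TD^2/4\le1$ at worker 2, so $\psi(-b)$ stays in its quadratic range.

In the second half of any window after the first, $G_r\ge(1-e^{-3})D\ge0.9D$. If $s_t\le D/5$ throughout these $\ell p\ge1/\eta$ steps, then (\ref{eq:beta}) gives $\beta_t^{(2)}\le-D/4$. Each step then adds at least $\eta D/4$ to $s_t$. In either case, $s_t\ge D/5$ from the end of the window on.

\emph{The proposed errors are accepted.} The block $w$ is sent exactly. Consider one worker's own coordinates of $w$, with signs chosen so that its momentum steps are nonnegative. Between rounds $r$ and $r+1$, these steps have total $\ell_1$ norm $\Pi_r=\phi_{(r+1)p}-\phi_{rp}\ge\eta p$. At least three quarters of this mass lies on the coordinates of the last $p+h$ draws.

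Since $\Pi_r$ is nondecreasing, the workers' models at time $rp$ differ on this worker's coordinates by at most $\Pi_r/\gamma$ in $\ell_1$ norm. Communication therefore cancels at most $\Pi_r/2$. By Cauchy--Schwarz, the $w$ part of the input in round $r+1$ has squared norm at least
\[
\frac{(\Pi_r/4)^2}{p+h}\ge c_1\eta^2p.
\]
For worker 1 and $r>r_0$, the entry of $b$ that held the error in round $r$ has input value $D_r+\gamma(D_r-\Delta_{rp})/2\ge D_r$, because $\Delta_{rp}\le G_r\le D_r$. Its proposed error in round $r+1$ has squared norm
\[
D_{r+1}^2+O(\lambda^2)\le(1-\delta)D_r^2+2\delta D^2+O(\lambda^2)\le(1-\delta)\big(D_r^2+c_1\eta^2p\big)
\]
for small $\lambda$. The same inequality covers $r\le r_0$, where $D_r=0$. Worker 2's error is $O(\lambda)$. By induction, the analyzed run is the actual run.

\emph{The risk.} At least $\eta T/20$ windows after the first end before time $T/2$. So row $j^*$ of the output has at least $\eta T/20$ entries that are at least $D/30$. A fresh sample has $\zeta_{j^*}=1$ with probability $1/2$. The last term of $F$ thus adds excess risk at least $c\,\eta TD^2\ge c\min\{1,\alpha^3Tp/\delta\}$, on an event of constant probability.
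\end{proof}

\subsection{Proof of Theorem~\ref{thm:top}}\label{s:top}
We keep $\psi$, $\chi$, $\phi_t$ and the rescaled $\eta$ from above. The plan is to hold a block of nearly equal coordinates unsent until information about all samples has crossed the graph. A small signal then decides which half of the block is sent.

\begin{proof}
Put $r=K+1$, $t_0=rp-1$, $t_1=(r+1)p+1$, $\kappa=\min\{1,1/(2\phi_{2t_1})\}$ and $M=2^{nK}$. Given $n$, we choose $\lambda$ small, then $\nu>0$ small compared with $\lambda$, and finally a large power of two $q$. The terms $O(\lambda)$ may depend on $n$ and the fixed parameters, but not on $\nu$ or $q$.

\emph{The problem.} Fix an integer $C_0$ with $\delta C_0\ge1$ and $(1-\delta)C_0\ge r+1$, and let $d=C_0q$. Reserve $M$ \emph{memory} coordinates $a$. Among the others, choose disjoint blocks
\[
I_0\text{ of size }\lceil\delta d\rceil-q,\qquad I_1,\dots,I_{r-1}\text{ of size }q,\qquad I_r\text{ of size }2q.
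\]
They fit once $q>M$. Fix numbers
\[
s_0=3\phi_{rp}/\phi_p,\qquad 1+\phi_p/\phi_{rp}>s_1>\dots>s_r=1.
\]
Let $v$ be the unit vector proportional to $s_i$ on $I_i$ and zero elsewhere. Its entries on $I_r$ equal $\beta/\sqrt{2q}$, where $\beta_0\le\beta\le1$ and $\beta_0=\sqrt{2/C_0}/s_0$.

Let $u_0,\dots,u_M$ be distinct nonconstant rows of the normalized Sylvester--Hadamard matrix on $I_r$. They are orthonormal, orthogonal to $v$, and have entries $\pm1/\sqrt{2q}$ on $I_r$. Write $y=\langle v,x\rangle$, $b_j=\langle u_j,x\rangle$ and $b=(b_1,\dots,b_M)$.

A sample is a uniform $\zeta\in\{0,1\}^M$ with an independent flag $\theta\sim\mathrm{Bernoulli}(1/n)$. With $y^\circ=\kappa(\phi_{t_0-1}+\phi_{t_0})/2$, set
\begin{equation}\label{eq:toploss}
F(x;\xi)=\kappa\psi(2-y)+\chi\big(\langle\zeta,a\rangle-\theta b_0\big)+\psi\big(a+\nu(y-y^\circ)\one-b\big)+\psi(\zeta\odot b).
\end{equation}
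For small $\lambda$ and $\nu$, this is convex, $6$-smooth and $6$-Lipschitz. Let $x^*$ equal $2v+2\sqrt\lambda\,u_0$ outside the memory and $-2\sqrt\lambda\,\one$ on it. This point has norm at most $3$ and minimizes every term for every sample.

Label the workers so that $w_{12}>0$. We work on the event that exactly one index $j^*$ has $\zeta_{j^*}=0$ in all samples, worker 1 has a flagged sample, and worker 2 has none. Its probability is at least $e^{-1}(1-e^{-1})/4>1/20$. Let $\bar\theta_k$ be the fraction of flagged samples at worker $k$.

\emph{An ideal run.} Replace the compressor by the following rule. In round $l<r$, send the memory, $I_0$ and $I_l$. In round $r$, send the memory, $I_0$, and one half of $I_r$. This is the half where $u_0>0$ if $\bar\theta_k>0$, and the half where $u_{j^*}>0$ otherwise.

By induction, the last two terms of (\ref{eq:toploss}) have zero gradient before step $t_0$, since $a\le0$, $b=0$ and $y<y^\circ$. The public copies agree outside the memory. So for $t\le t_0$, worker $k$'s model outside the memory is
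\[
\kappa\phi_tv+\lambda\bar\theta_k\phi_tu_0.
\]
Let $\Xi$ be the matrix of local means of $\zeta$. The matrix $\mathsf A_l$ of memories at time $lp$ satisfies
\[
\mathsf A_{l+1}=\mathsf A_l(I-\gamma\cL)-\lambda(\phi_{(l+1)p}-\phi_{lp})\Xi,\qquad l<K.
\]
The matrix $I-\gamma\cL$ is nonnegative, and its $(K-1)$st power is entrywise positive because the graph is connected and $\gamma<1$. Hence at time $t_0\ge Kp$, every worker has $a_{j^*}=0$, while each other $a_j$ is a strictly negative multiple of $\lambda$.

For small $\nu$, only entry $j^*$ of the third term is active at step $t_0$, with value $\nu'=\nu(\kappa\phi_{t_0}-y^\circ)>0$. The model at time $rp$ outside the memory is therefore
\begin{equation}\label{eq:pattern}
(\kappa\phi_{rp}-\eta\nu\nu')v+\lambda\bar\theta_k\phi_{rp}u_0+\eta\nu'u_{j^*}.
\end{equation}
The restriction of $v$ to the positive half of $u_j$ has inner product $\beta/2$ with $u_j$, and zero with the other $u_i$. So after round $r$, the public copy has $b=\frac12\kappa\phi_{rp}\beta\,e_{j^*}+O(\lambda)$ at unflagged workers and $b=O(\lambda)$ at flagged ones. Here $e_{j^*}$ is a coordinate vector in $\R^M$.

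The models keep $a,b=O(\lambda)$ until the next communication. At time $(r+1)p$, worker 2 therefore has $a=O(\lambda)$ and $b=-\omega e_{j^*}+O(\lambda)$, where
\[
\tfrac14\ge\omega\ge\omega_0:=\tfrac12\gamma w_{12}\kappa\phi_{rp}\beta_0.
\]
Its gradient then satisfies
\begin{equation}\label{eq:kick}
\langle g^{(2)}_{(r+1)p},u_{j^*}\rangle=-\omega+O(\lambda).
\end{equation}

\emph{Top-$k$ follows the ideal run.} Consider the ideal input in round $l\le r$, outside the memory. Up to a common factor of order $q^{-1/2}$ and errors $O(\lambda)$, its entries are:
\begin{itemize}
\item at least $s_0\phi_p=3\phi_{rp}$ on $I_0$;
\item $s_i\phi_{lp}$ on $I_i$ for $i\ge l$;
\item $s_i(\phi_{lp}-\phi_{ip})\le s_1(1-\phi_p/\phi_{rp})\phi_{lp}<\phi_{lp}$ on $I_i$ for $1\le i<l$;
\item zero on the unused coordinates.
\end{itemize}
In round $r$, expression (\ref{eq:pattern}) with $\eta\nu'<\lambda\phi_{rp}/n$ shows that the prescribed half of $I_r$ is the larger half. So in each round, the $\lceil\delta d\rceil$ prescribed non-memory entries exceed all other non-memory entries in magnitude by at least $g/\sqrt q$, where $g>0$ is independent of $q$.

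Suppose the actual input differs from the ideal one by $o(1)$ in norm as $q\to\infty$. Only $o(q)$ entries can move by $g/(2\sqrt q)$ or more. So the set of entries above the midpoint of the gap differs from the prescribed set in $o(q)$ positions. This set and the set chosen by $\mathrm{Top}_\delta$ are nested, so the chosen set also differs from the prescribed set in $o(q)$ positions. The ideal non-memory entries are $O(q^{-1/2})$, so the outputs differ there by $o(1)$ in norm. Every discarded entry has magnitude $O(q^{-1/2})$, so the $M$ memory entries are also reproduced up to $o(1)$.

All other operations are Lipschitz, uniformly in $q$. By induction, the actual models differ from the ideal ones by $o(1)$ up to time $(r+1)p$. This is uniform over the finitely many datasets. For small $\lambda$ and large $q$, (\ref{eq:kick}) thus gives $\langle g^{(2)}_{(r+1)p},u_{j^*}\rangle\le-\omega_0/2$ in the actual run.

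\emph{The displacement is permanent.} Every training sample has $\zeta_{j^*}=0$, so $\langle\nabla F(x;\xi),u_{j^*}\rangle\le0$ at \emph{every} point $x$. Communication preserves the mean. Whatever the compressor does later, $\langle\bar x_t,u_{j^*}\rangle$ is therefore nonnegative and nondecreasing. For $t\ge t_1$ it is at least $c_2=\eta\omega_0/(2K)$.

If $T\ge2t_1$, both $\bar x_T$ and $\tilde x_T$ have $b_{j^*}\ge c_2/2$. The last term of (\ref{eq:toploss}) then gives excess risk at least $\frac12\psi(c_2/2)$. If $T<2t_1$, both have $y\le1/2$, because $\langle\nabla F,v\rangle\ge-\kappa$ everywhere. The first term then gives excess risk at least $\kappa$. After dividing the loss by $6$, the theorem holds with
\[
c_0=\tfrac16\min\big\{\kappa,\ \tfrac12\psi(c_2/2)\big\},
\]
which does not depend on $n$.
\end{proof}

\end{document}
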